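# Stable TAP minima that are not states: the limits of Plefka's criterion in $p$-spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pure spherical $p$-spin model, the physical solutions of the TAP equations are selected by Plefka's criterion $x_{\rm P}\ge0$ together with positivity of the Hessian. We prove that this rule fails in two regimes. In the Ising model, at any fixed temperature and for $p$ large, a typical sample has $2^{(1-\delta)N}$ minima with $x_{\rm P}\ge1-\delta$ and Hessian gap at least $1-\delta$. Their TAP free energy lies extensively below that of every probability measure with the same magnetizations. Next, fix an Ising or spherical model with finitely many interaction orders, the lowest being $p\ge3$. Unless it is pure spherical, the rule admits exponentially many spurious minima of small self-overlap at all low enough temperatures. Their complexity tends to $\frac12\ln(p-1)-\frac{p-2}p$ as $T\to0$.

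**PACS.** 75.10.Nr Spin-glass and other random models

## 1 Introduction

The complexity of a mean-field spin glass is usually obtained by counting solutions of the Thouless–Anderson–Palmer (TAP) equations [2,4–6]. Since not every solution describes a state, the count needs a selection rule.

Crisanti, Leuzzi and Rizzo [1] examined this rule in the pure spherical $p$-spin model. They showed that Plefka's criterion [3] lets through an unphysical branch of small self-overlap. That branch has one negative Hessian eigenvalue, so adding local stability restores the correct complexity. They defined the complexity of general models by the same two conditions, while allowing that further constraints might be needed.

The two conditions are known not to guarantee a correct free energy: the paramagnet $m=0$ passes both at all temperatures, and the Onsager term must in general be replaced by a Parisi-type correction [15,16]. A single point, however, does not affect a complexity. The question is whether exponentially many spurious solutions pass the test, and whether a safety margin would stop them.

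We show that they do pass, in typical samples. In the Ising model at large $p$ they pass with nearly the margins of free spins. At low temperature, among models with finitely many interaction orders, all at least three, only the pure spherical model is free of such minima at small nonzero self-overlap.

The closest earlier calculations are the saddle-point studies of the Ising model [5,7] and of mixed spherical models [8], and the analysis of the isolated eigenvalue in [9]. Rigorous counts are available for pure spherical models [10,11] and for deep minima of nearly pure ones [12]. For Ising spins there are annealed upper bounds and determinant asymptotics [13,14]. There are also annealed and large-deviation results for the generalized TAP functional [17,18]. To our knowledge, none of these works produces exponentially many spurious stable minima.

Our method borrows three ideas. These are Subag's second moment calculation [11], the Gaussian comparison used for local convexity by Celentano, Fan and Mei [19], and Frieze's combination of a second moment bound with concentration [20].

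The results are stated in Section 2, and Section 3 sets up the TAP equations. Sections 4 and 5 treat the Hessian and the moments of the number of minima. The two theorems are proved in Sections 6 and 7 and discussed in Section 8.

## 2 How to recognise a spurious minimum

Write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$. The spins are Ising, $\sigma\in\{\pm1\}^N$, or spherical, $\|\sigma\|=1$. The energy is $-H(\sigma)$, where

$$H=\sum_{k\ge p}\gamma_kH_k,\qquad H_k(x)=N^{-(k-1)/2}\sum_{i_1,\dots,i_k=1}^NJ_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}.$$

The couplings are independent standard Gaussians. The sum over $k$ is finite, with $\gamma_k\ge0$, $\gamma_p>0$ and $p\ge3$. Put $\xi(t)=\sum\gamma_k^2t^k$ and $n=p-1$. The model is *pure* if $\xi$ is a monomial; the normalization of [1] is $\xi=t^p/2$.

With $\beta=1/T$ and $q_m=\|m\|^2$, the TAP functional and Plefka's parameter are

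$$\beta F(m)=-\beta H(m)-S(m)-\frac{N\beta^2}2\bigl[\xi(1)-\xi(q_m)-(1-q_m)\xi'(q_m)\bigr],$$

$$x_{\rm P}=1-\frac{\beta^2\xi''(q_m)}N\sum_iG_i^2 .$$

For Ising spins, $m\in(-1,1)^N$, $S(m)$ is the entropy of the product measure with mean $m$, and $G_i=1-m_i^2$. For spherical spins, $q_m<1$, $S=\frac N2\ln(1-q_m)$, and $G_i=1-q_m$.

A stationary point of $F$ is *admissible* if its Hessian is positive definite and $x_{\rm P}\ge0$. These are the points counted in [1]. To test them we use the exact free energy at fixed magnetizations,

$$F_{\rm ex}(m)=\inf\bigl\{-\mu(H)-T\,\mathrm{Ent}(\mu):\ \mu\text{ a probability measure with mean }m\bigr\}.$$

On the sphere, entropy is taken relative to the uniform measure. Any state with magnetizations $m$, stable or metastable, has free energy at least $F_{\rm ex}(m)$. We call $m$ *spurious* if $F(m)$ lies below $F_{\rm ex}(m)$ by an amount of order $N$.

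Below, "w.h.p." means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Consider Ising spins with $\xi=t^p/2$. For every $T>0$ and $\delta\in(0,1)$ there is $p_0$ such that, for each $p\ge p_0$, w.h.p. at least $2^{(1-\delta)N}$ stationary points satisfy*

$$q_m\ge1-\delta,\qquad x_{\rm P}\ge1-\delta,\qquad \beta\nabla^2F(m)\succeq1-\delta,$$

$$\Bigl|\frac{F(m)}N+\frac\beta4\Bigr|\le\delta,\qquad \Bigl|\frac{F_{\rm ex}(m)}N\Bigr|\le\delta .$$

**Theorem 2.** *Fix $\xi$ as above. Let $\rho_<$ be the number of admissible minima with $q_m\le1/2$, and put*

$$\Sigma_p=\tfrac12\ln(p-1)-\frac{p-2}p>0 .$$

*For every $\delta>0$ there is $T_0>0$ such that, for each $T<T_0$, the following hold w.h.p.*

*(a) Each of these minima has $|F(m)/N+\beta\xi(1)/2|\le\delta$ and $F(m)\le F_{\rm ex}(m)-N$.*

*(b) If the model is pure spherical, the only such minimum is $m=0$.*

*(c) If the model is Ising, or spherical and not pure, then $|N^{-1}\ln\rho_<-\Sigma_p|\le\delta$. The lower bound remains true when $x_{\rm P}$ and all Hessian eigenvalues must exceed a suitable positive constant independent of $N$.*

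Part (b) is the finding of [1], included for comparison. The constant $\Sigma_p$ is the threshold complexity of the pure spherical model [6,10].

## 3 TAP equations for Ising and spherical models

Fix a target self-overlap $q\in(0,1)$. Set $m=\sqrt q\,x$, $Q=\|x\|^2$ and $\chi=1-q$, and define

$$\mathcal H(x)=\frac{\beta H(\sqrt q\,x)}q=\sum_k\eta_kH_k(x),\qquad \zeta(t)=\sum_k\eta_k^2t^k,\qquad v=\zeta'(1),\quad w=\zeta''(1).$$

The TAP equations become

$$g:=\nabla\mathcal H(x)=u(x),\qquad u=\tau+\zeta''(Q)(1-qQ)\,x. \tag{1}$$

Here $\tau_i=q^{-1/2}\operatorname{artanh}(\sqrt q\,x_i)$ for Ising spins and $\tau=x/(1-qQ)$ for spherical spins. With $G=\operatorname{diag}(G_i)$, the Hessian $A=\beta\nabla^2F$ is

$$A(x)=G^{-1}+\zeta''(Q)(1-qQ)+2B(Q)\frac{xx^{\sf T}}N-\nabla^2\mathcal H(x). \tag{2}$$

The function $B$ is the derivative of $\zeta''(Q)(1-qQ)$, increased by $q/(1-qQ)^2$ in the spherical case.

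We use three standard facts. The probabilistic inequalities invoked by name can be found in [22].

**(F1)** On any fixed ball, $|H_k|/N$, $\|\nabla H_k\|$, the operator norm of $\nabla^2H_k$ and the Lipschitz constant of $\nabla^2H_k$ are w.h.p. bounded by a constant. This is the net bound on the injective norm of a Gaussian tensor. Moving the couplings by Euclidean distance $\epsilon\sqrt N$ adds a polynomial for which these quantities are $O(\epsilon)$.

**(F2)** For two points with overlap $r=\langle x,x'\rangle$ and gradients $g,g'$,

$$N\operatorname{Cov}\bigl(\langle z,g\rangle,\langle z',g'\rangle\bigr)=\zeta'(r)\langle z,z'\rangle+\zeta''(r)\langle z,x'\rangle\langle x,z'\rangle. \tag{3}$$

The compression of $\nabla^2\mathcal H(x)$ to $x^\perp$ is that of $\sqrt{\zeta''(Q)}\,W$, where $W$ is a GOE matrix with spectral edge $2$. It is independent of the values and gradients of all $H_k$ at $x$. The compression to $\{x,x'\}^\perp$ is independent of these data at both points.

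**(F3)** The expected number of nondegenerate solutions with a given measurable property is given by the Kac–Rice formula [21]. One integrates over $x$ the density of $g$ at $u(x)$ times the conditional expectation of $|\det A|$ on the event that the property holds. The same applies to pairs. Our fields have finitely many couplings, so this is an instance of the area formula.

We count only solutions with a prescribed profile. Let $\nu$ be a symmetric probability density of variance one. Assume that it is supported on finitely many compact intervals inside $|x|<q^{-1/2}$, and that $\ln\nu$ is $C^1$ on each. Let $\Omega\subset(\operatorname{supp}\nu)^N$ consist of the vectors whose empirical distribution function is uniformly within $N^{-1/3}$ of that of $\nu$.

Then $\nu^{\otimes N}(\Omega)\to1$. Uniformly on $\Omega$ we have $Q\to1$ and $\prod_i\nu(x_i)=e^{-Nh(\nu)+o(N)}$, where $h$ is differential entropy. At $Q=1$, the entries of $\tau$, $G$ and $u$ are functions of one coordinate. A bar denotes their $\nu$-average. Thus $\overline G=\chi$, and $x_{\rm P}=1-w\overline{G^2}$ in the limit.

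If the model is not pure, let $s$ be its second lowest degree. We then also prescribe $Y=H_s(x)$, by requiring $|Y/N-b|\le N^{-1/3}$ for a constant $b$. For pure models, $Y$ is omitted throughout. Let $\mathbb P_x$ be the law conditioned on (1) and on any allowed value of $Y$.

For a centred Gaussian vector with covariance $C$, call $a\cdot C^{-1}a/(2N)$ the *rate* of the value $a$. Equivalently,

$$\text{rate}=\frac1N\max_Z\Bigl[Z(a)-\tfrac12\operatorname{Var}Z\Bigr], \tag{4}$$

where $Z$ runs over linear functionals. Let $\mathcal I$ be the limiting rate of $(g,Y)=(u,Nb)$ on $\Omega$. By (3), the limiting optimal functional is $Z(x)=f\cdot g+f_0Y$, with $f$ a linear combination of $x$ and $u$. For a pure model,

$$f=\frac{u-\overline{xu}\,x}v+\frac{\overline{xu}\,x}{pv},\qquad \mathcal I=\frac{\overline{u^2}-\overline{xu}^{\,2}}{2v}+\frac{\overline{xu}^{\,2}}{2pv}. \tag{5}$$

The conditioning fixes a projection of the couplings, of rank at most $N+1$, to a vector of squared length $2N\mathcal I+o(N)$. Hence (F1) also holds under $\mathbb P_x$.

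## 4 Complexity of stable minima: Hessian eigenvalues

For $\omega\in[0,1)$ and $c\in\mathbb R$, put

$$G_\omega=\frac G{1-\omega G},\qquad \phi=n\tau-cx,\qquad \Gamma=\sum_{k>p}(k-p)\eta_k\nabla H_k(x),$$

$$\Lambda_\omega=\langle x,\phi+\Gamma\rangle-\langle\phi+\Gamma,G_\omega(\phi+\Gamma)\rangle-c+\kappa. \tag{6}$$

Here $\kappa=w(p-2-pq)$, increased by $2q/\chi^2$ in the spherical case. The quantity $\Lambda_\omega$ plays the role of the longitudinal eigenvalue of [1].

**Lemma 1.** *Suppose that, for some $c$ and $\omega\in(0,1)$, the quantity $\Lambda_\omega$ exceeds a positive constant w.h.p. under $\mathbb P_x$, uniformly on $\Omega$. Suppose also that*

$$\lambda_*:=\omega\bigl(1-w\,\overline{GG_\omega}\bigr)>0 .$$

*Then for each $\lambda\in(0,\lambda_*)$ there are $d,C_1>0$ such that, w.h.p. under $\mathbb P_x$ and uniformly on $\Omega$,*

$$A(x)\preceq C_1,\qquad A(y)\succeq\lambda\ \text{ for all }y\text{ in the domain with }\|y-x\|\le d. \tag{7}$$

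The upper bound follows from (F1). For the lower bound, let $P$ project on $x^\perp$. Every term of (2), except the Ising $G^{-1}$, is Lipschitz in operator norm near $x$. Therefore, up to an error $O(d)+o(1)$,

$$A(y)=K_y+w\chi P-\sqrt w\,PWP,\qquad K_y=G(y)^{-1}+E,$$

$$E=(w\chi+2B(1))\frac{xx^{\sf T}}N-\bigl(\nabla^2\mathcal H(x)-P\nabla^2\mathcal H(x)P\bigr).$$

For spherical spins we take $G(y)=\chi$ here. The matrix $E$ is bounded w.h.p., has rank at most two, and is independent of $W$.

### 4.1 Longitudinal part

Euler's identity gives $\nabla^2\mathcal H(x)\,x=nu+\Gamma$. For $\langle z,x\rangle=1$ it follows, with $Q$ replaced by its limit $1$, that

$$\langle z,K_yz\rangle=\langle z,G(y)^{-1}z\rangle-\langle2z-x,\phi+\Gamma\rangle-c+2B(1)-(p-2)w\chi .$$

The last two terms add up to at least $\kappa$, because $\zeta'''(1)\ge(p-2)w$. Completing the square shows that $\langle z,(K_y-\omega')z\rangle$ is at least expression (6) with $G_{\omega'}(y)$ in place of $G_\omega(x)$.

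For $\omega'<1$, the entries of $G_{\omega'}(y)$ are bounded Lipschitz functions of the $y_i$. By Cauchy–Schwarz, for any vector $\psi$,

$$\bigl\langle\psi,|G_{\omega'}(y)-G_{\omega'}(x)|\,\psi\bigr\rangle\le Cd\Bigl(\frac1N\sum_i\psi_i^4\Bigr)^{1/2}. \tag{8}$$

The vector $\phi+\Gamma$ is Gaussian, with bounded mean entries and bounded covariance. Its empirical fourth moment is therefore bounded w.h.p.

Choose $\omega'>\omega$ close to $\omega$, and $d$ small. The form $\langle z,(K_y-\omega')z\rangle$ is then positive whenever $\langle z,x\rangle=1$. By homogeneity and continuity, $K_y\succeq\omega'$ throughout the ball.

### 4.2 Transversal part

Condition on such an $E$, and let $\hat g$ be a standard Gaussian vector in $x^\perp$. We compare the processes $\langle Pz,WPz\rangle$ and $2\|Pz\|\langle\hat g,z\rangle$. For two vectors with projections $a,a'$, the squared increment of the second exceeds that of the first, in expectation, by

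$$\frac2N\Bigl[(\|a\|^2-\|a'\|^2)^2+2\bigl(\|a\|\|a'\|-\langle a,a'\rangle\bigr)^2\Bigr]\ge0 .$$

By the Sudakov–Fernique inequality, the expectation of

$$\sup_{y,\ \|z\|=1}\Bigl[\sqrt w\,\langle Pz,WPz\rangle-\langle z,K_yz\rangle-w\chi\|Pz\|^2\Bigr] \tag{9}$$

can only increase when the first process is replaced by the second. For the second process we have

$$2\sqrt w\,\|Pz\|\langle\hat g,z\rangle\le w\|Pz\|^2\langle\hat g,(K_y-\omega)^{-1}\hat g\rangle+\langle z,(K_y-\omega)z\rangle .$$

Now use the identity

$$(K_y-\omega)^{-1}=G_\omega(y)-(K_y-\omega)^{-1}EG_\omega(y).$$

Since $E$ has bounded rank, $\|EG_\omega(x)\hat g\|\to0$ in probability. By (8), $\|(G_\omega(y)-G_\omega(x))\hat g\|=O(\sqrt d)$ w.h.p., uniformly in $y$. Thus

$$\langle\hat g,(K_y-\omega)^{-1}\hat g\rangle\le\overline{G_\omega}+O(\sqrt d)+o(1).$$

The comparison supremum is therefore w.h.p. at most

$$-\omega+w(\overline{G_\omega}-\chi)+O(\sqrt d)+o(1)=-\lambda_*+O(\sqrt d)+o(1).$$

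Both suprema are $O(N^{-1/2})$-Lipschitz functions of standard Gaussians, so both concentrate around their means. The same bound then holds for (9). Taking $d$ small proves Lemma 1. ∎

## 5 Complexity of stable minima: the first two moments

Assume the hypotheses of Lemma 1. Call a solution $x\in\Omega$ *good* if it satisfies (7) and the constraint on $Y$. Let $\mathcal N$ be the number of good solutions. Define

$$L=-\overline{\ln G}+\frac{w\chi^2}2,\qquad \Delta=\tfrac12\ln(2\pi e)-h(\nu),\qquad V(r)=\frac{1-r^{2n}}{1-r^2}.$$

For a pair $x,x'\in\Omega$, let $p_2$ and $\mathcal I_2$ be the density and the rate of $(g,Y,g',Y')$ at $(u,Nb,u',Nb)$. Put $\mathcal C=N^{-1}\operatorname{Cov}(Z(x),Z(x'))$. Writing $f'$ for the vector $f$ at $x'$,

$$\mathcal C=\zeta'(r)\langle f,f'\rangle+\zeta''(r)\langle f,x'\rangle\langle x,f'\rangle+s\eta_sf_0r^{s-1}\bigl(\langle f,x'\rangle+\langle x,f'\rangle\bigr)+f_0^2r^s. \tag{10}$$

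The last two terms are absent for pure models. Pairs are always ordered, and the diagonal is included.

**Lemma 2.** *We have $\mathbb E\mathcal N=e^{N\Sigma+o(N)}$, where*

$$\Sigma=h(\nu)-\tfrac12\ln(2\pi v)-\mathcal I+L. \tag{11}$$

*At most $2\mathcal N$ good pairs have $|r|>1-d^2/10$. For a measurable set $\mathcal B$ of other pairs in $\Omega^2$, the expected number of good pairs in $\mathcal B$ is at most*

$$e^{2NL+o(N)}\int_{\mathcal B}p_2\,dx\,dx'. \tag{12}$$

*Up to a factor $e^{o(N)}$, the ratio of (12) to $(\mathbb E\mathcal N)^2$ is bounded by each of*

$$\int_{\mathcal B}\exp N\bigl[\mathcal C-\tfrac12\ln(1-r^{2n})\bigr]\,d\nu^{\otimes2N}, \tag{13}$$

$$\sup_{\mathcal B}\ \exp N\bigl[\Delta-\tfrac12\ln V(r)+2\mathcal I-\mathcal I_2\bigr]. \tag{14}$$

*Proof.* Put $\ell(t)=\ln\min(\max(t,\lambda),C_1)$. At a good solution, $\det A=\exp\operatorname{Tr}\ell(A)$.

By (F2), after conditioning at one or two points, $A(x)$ differs by a matrix of bounded rank from $G^{-1}+w\chi-\sqrt w\,W$, up to $o(1)$ changes in the coefficients. Since $\ell$ is bounded and monotone, interlacing shows that the bounded rank change alters $\operatorname{Tr}\ell$ by $O(1)$.

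For the latter matrix, $\operatorname{Tr}\ell$ is an $O(1)$-Lipschitz function of standard Gaussians. Its mean is $NL+o(N)$ by Appendix A. Hence it equals $NL+o(N)$ w.h.p., and its exponential moment of order $j=1,2$ is $e^{jNL+o(N)}$. Now (F3) and Lemma 1 give (11), while (F3) and Cauchy–Schwarz give (12).

By (7), good solutions are at least $d$ apart. Given $x$, at most one of them has $r>1-d^2/10$, and at most one has $r<-1+d^2/10$.

In each direction orthogonal to $x$ and $x'$, the two gradients have variance $v+o(1)$. Their correlation is $\zeta'(r)/v+o(1)$, and $|\zeta'(r)|\le v|r|^n$. The remaining variables, at most six, are uniformly nondegenerate after normalization. Indeed, a binary form of degree $p\ge3$ can have arbitrary gradients at two linearly independent points. Therefore

$$p_2\le(2\pi v)^{-N}(1-r^{2n})^{-N/2}e^{-N\mathcal I_2+o(N)} .$$

Inserting $Z(x)+Z(x')$ in (4) gives $\mathcal I_2\ge2\mathcal I-\mathcal C-o(1)$, which proves (13). For (14), divide the range of $r$ into intervals of length $1/N$. For fixed $x$, each interval corresponds to a volume at most $[2\pi e(1-r^2)]^{N/2}e^{o(N)}$ of points $x'\in\Omega$. ∎

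**Lemma 3.** *Suppose that, on an event of probability $e^{-o(N)}$, a family of $M$ good solutions is given. Then w.h.p. there are $M$ distinct solutions, each within distance $o(1)$ of the corresponding member of one such family. They satisfy $A\succeq\lambda-o(1)$. Their values of $q_m$, $x_{\rm P}$ and $F/N$ agree with those of that family up to $o(1)$.*

*Proof.* By Gaussian isoperimetry, the couplings are w.h.p. within $o(\sqrt N)$ of a point of the event. Let $x$ belong to the family at that point.

By (F1) and (7), the actual functional $\beta F(\sqrt q\,\cdot)/q$ has gradient $o(1)$ at $x$. Its Hessian is at least $\lambda-o(1)$ on the part of the $d$-ball inside the domain. Its minimizer over the closure of this convex set is thus within $o(1)$ of $x$.

The minimizer is not on the boundary of the Ising cube, where the inward derivative of the entropy is infinite. Hence it is a solution. The three listed quantities are uniformly continuous for $\|\cdot\|$. ∎

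In the next two sections $N\to\infty$ is taken first. The symbol $o(N)$ refers to that limit. The symbols $o(1)$ and $O(\cdot)$ refer to the subsequent limit, $p\to\infty$ or $q\to0$.

## 6 The Ising model at large $p$: proof of Theorem 1

Choose $\delta_1\in(0,1/2)$ with $2h_2(\delta_1)\le\delta^2/30$, where $h_2$ is binary entropy in natural units. Let $X$ be an $N(0,v)$ variable conditioned on $|X|\le v$. Fix $v\ge3$ so large that $h(X)\ge\frac12\ln(2\pi ev)-\delta^2/30$.

Define $q$ by $\beta^2pq^{p-2}/2=v$. Then $\zeta'(1)=v$, $w=nv$ and $\chi\sim(\ln p)/p$. Let $\nu$ be the law of

$$x=\pm q^{-1/2}\tanh(t_0+X),$$

with a fair sign, where $t_0>v$ is fixed by $\overline{x^2}=1$. Since $G=\cosh^{-2}(t_0+X)$ has mean $\chi$,

$$t_0\sim\tfrac12\ln p,\qquad G=(1+o(1))\,\chi\,\frac{e^{-2X}}{\mathbb Ee^{-2X}},\qquad 1-x_{\rm P}=O\Bigl(\frac{\ln^2p}p\Bigr).$$

**Stability.** Take $c=n(t_0-v)$ and $\omega=1-\delta/4$. Then $\Gamma=0$ and $\phi=\pm n(X+v+o(1))$.

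Under the weight $e^{-2X}$, the variable $t=X+v$ has density proportional to $e^{-t-t^2/(2v)}$ on $[0,2v]$. It is stochastically dominated by a standard exponential variable, so its second moment is at most $2$. Consequently,

$$\overline{G_\omega\phi^2}\le(2+o(1))\,p\ln p,\qquad \overline{x\phi}=O(p),\qquad c\sim\tfrac12p\ln p,\qquad \kappa\sim vp\ln p .$$

Thus $\Lambda_\omega\ge(v-\frac52-o(1))\,p\ln p>0$. Also $\lambda_*\to\omega$. Lemma 1 applies with $\lambda=1-\delta/2$.

**First moment.** We have $u=(t_0+w\chi)x\pm(X+o(1))$ and $\overline{xu}=O(\ln p)$. By (5), $\mathcal I\le\frac12+o(1)$ and $\|f\|\le1$. Moreover,

$$h(\nu)=\ln2+h(X)+\overline{\ln G}-\tfrac12\ln q,\qquad w\chi^2\to0 .$$

Formula (11) gives $\Sigma\ge\ln2-\delta^2/30-o(1)$. We also have $\Sigma=O(1)$ and $\Delta=O(\ln p)$.

**Distant pairs.** By (10), $|\mathcal C|\le pv|r|^{p-2}$. For $|r|\le1-\delta_1$ and large $p$, the bracket in (13) is at most $r^2/4$. Hoeffding's inequality gives

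$$\nu^{\otimes2N}(|r|\ge t)\le2e^{-Nq^2t^2/2}.$$

These pairs therefore contribute at most $e^{o(N)}(\mathbb E\mathcal N)^2$.

**Close pairs.** Let $1-\delta_1<|r|\le1-d^2/10$, and decompose

$$u'-r^nu=\alpha x'+\alpha'x+z,\qquad z\perp x,x' .$$

Up to an error vanishing with $N$, the number $\alpha$ is the prescribed value of $\langle x'-rx,g'-r^ng\rangle/(1-r^2)$. By (3), $N$ times the variance of this functional is $vV(r)+w\le2w$.

If $|\alpha|>p^{2/3}$, then (4) gives $\mathcal I_2\ge p^{1/3}/(4v)-o(1)$. By (14), the expected number of such pairs is exponentially small.

Suppose that $|\alpha|\le p^{2/3}$. Given $g=u$, the projection of $g'-r^nu$ on $\{x,x'\}^\perp$ is a centred isotropic Gaussian of variance $v(1-r^{2n})$. The other two components are independent of it, and their density is bounded in $N$. Hence the conditional density of $g'$ at $u'$ is at most

$$e^{o(N)}\varphi\bigl(u(x')-\alpha x'-\alpha'x-r^nu\bigr),$$

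where $\varphi$ is the $N$-dimensional centred Gaussian density of that variance.

Round $(r,\alpha,\alpha')$ to a grid of mesh $1/N$. There are polynomially many cells, and rounding costs $e^{o(N)}$. Fix a cell and the signs of $x'$.

The map $x_i'\mapsto u(x_i')-\alpha x_i'$ has derivative at least $1/G-p^{2/3}=(1-o(1))/G$. Changing variables bounds the integral over $x'\in\Omega$ by $\exp N(\overline{\ln G}+o(1))$. This cancels one factor $e^{NL}$ in (12).

The signs of $x'$ differ from those of $x$ or of $-x$ in at most $\delta_1N$ places. Including the pairs with $|r|>1-d^2/10$, we obtain

$$\mathbb E\,\#\{\text{good pairs with }|r|>1-\delta_1\}\le e^{N(h_2(\delta_1)+o(1))}\,\mathbb E\mathcal N. \tag{15}$$

**Typical samples.** We have shown that $\mathbb E\mathcal N^2\le e^{o(N)}(\mathbb E\mathcal N)^2$. Apply the Paley–Zygmund inequality to $\mathcal N$ and Markov's inequality to (15). With probability $e^{-o(N)}$, we have $\mathcal N\ge\frac12\mathbb E\mathcal N$ and at most $e^{2Nh_2(\delta_1)}\mathbb E\mathcal N$ close pairs.

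On this event, Turán's bound on independent sets gives at least $\frac14e^{-2Nh_2(\delta_1)}\mathbb E\mathcal N$ good solutions, no two of which are close. By Lemma 3, there are w.h.p. at least $2^Ne^{-N\delta^2/10}$ solutions with $\|m-m'\|^2>\delta_1$ pairwise. They satisfy the first three inequalities of the theorem.

**Free energies.** At a good solution, Euler's identity gives $\beta H(m)/N=q\langle x,u\rangle/p=o(1)$. The quantities $S(m)/N$ and $\xi(q)+\chi\xi'(q)$ are also $o(1)$. Hence $F/N=-\beta/4+o(1)$, and Lemma 3 preserves this.

For a configuration, $H(\sigma)$ has variance $N/2$. By Markov's inequality, w.h.p. $\max_\sigma|H|\le N$, and at most $2^Ne^{-N\delta^2/5}$ configurations have $|H|>N\delta/2$.

The balls $\{\sigma:\|\sigma-m\|^2\le\delta_1/4\}$ around our solutions are disjoint. Discard every solution whose ball contains one of these configurations. At least $2^{(1-\delta)N}$ solutions remain.

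Let $m$ be one of them, and let $\mu$ have mean $m$. Then $\mu(\|\sigma-m\|^2)=1-q_m$, so

$$\frac{|\mu(H)|}N\le\frac\delta2+\frac{4(1-q_m)}{\delta_1},\qquad 0\le\frac{\mathrm{Ent}(\mu)}N\le\frac{S(m)}N=o(1).$$

For large $p$ this gives $|F_{\rm ex}(m)|\le\delta N$. ∎

## 7 Low temperature: proof of Theorem 2

### 7.1 Stabilizing the branch of small self-overlap

We take $q\to0$. Put $\epsilon=q^{(s-p)/2}\le\sqrt q$, or $\epsilon=0$ for a pure model. The *bulk law* is a centred Gaussian conditioned on $|\sqrt q\,x|\le1/2$. In each case below its variance parameter is tuned so that $\overline{x^2}=1$, and this parameter tends to one.

*Spherical spins, not pure.* Let $\nu$ be the bulk law and $b=-\sqrt\epsilon$. Choose $\beta$ so that $x_{\rm P}=\epsilon^2$.

*Ising spins.* Fix an interval $[m_1,m_2]\subset(\frac12,1)$ on which $n(1-m^2)\operatorname{artanh}m\le m/2$. With probability $q^{7/4}$ a site is *frozen*: $\sqrt q\,|x|$ is uniform on this interval, and the sign is fair. Otherwise the site follows the bulk law. Take $b=0$, and choose $\beta$ so that $x_{\rm P}=q$.

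In both cases $w=1+O(q)$. Thus $\beta=(w/\xi''(q))^{1/2}$ is continuous in $q$ and diverges as $q\to0$, so all sufficiently low temperatures are covered. We have $\eta_p^2\to1/(pn)$, $\eta_s\asymp\epsilon$, and $\eta_k=O(\epsilon)$ for $k>s$. Furthermore,

$$v\to\frac1n,\qquad \overline{(u-2x)^2}\to0,\qquad \Delta\to0,\qquad \mathcal I\to\frac{2n}p,\qquad L\to\frac12 .$$

Hence $\Sigma\to\Sigma_p$ in (11). The coefficient $f_0$ stays bounded. The odd function $f$ satisfies $|f(x)|\le C|x|$ and $\overline{(f-2nx/p)^2}\to0$.

By (F1), $\|\Gamma\|=O(\epsilon)$. For $k>s$, the variable $H_k(x)/N$ concentrates under $\mathbb P_x$ at $k\eta_k\langle f,x\rangle$. Euler's identity then gives

$$\langle x,\Gamma\rangle=s(s-p)\eta_sb+O(\epsilon^2).$$

For spherical spins take $c=(p-2)/\chi$, so that $\phi=x/\chi$. Then

$$\Lambda_0=-\frac{(p-2-pq)\,x_{\rm P}}{\chi^2}-\langle x,\Gamma\rangle-\chi\|\Gamma\|^2 .$$

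The first term is the longitudinal eigenvalue of [1]. It and the third term are $O(\epsilon^2)$. The second term is positive and of order $\epsilon^{3/2}$.

For Ising spins take $c=p-2$, so that $\kappa-c=O(q)$. Then

$$\Lambda_0=\overline{\phi(x-G\phi)}+2\langle\Gamma,x-G\phi\rangle+O(q).$$

On bulk sites, $|\phi|\le C|x|$ and $|x-G\phi|\le Cq|x|^3$. On frozen sites, $\phi/x\ge1$ and $0\le G\phi/x\le\frac12$. The first term is therefore at least $q^{3/4}/8-O(q)$. Also $\|x-G\phi\|=O(q^{3/8})$, so the second term is $O(q^{7/8})$.

In both cases $\Lambda_0$ and $x_{\rm P}$ are positive for small $q$. Lemma 1 applies once $\omega$ is small enough, depending on $q$.

### 7.2 Lower bound

We prove that, for small $q$,

$$\mathbb E\mathcal N^2\le e^{o(N)}(\mathbb E\mathcal N)^2. \tag{16}$$

The Paley–Zygmund inequality and Lemma 3 then give the lower bound in (c).

**Small overlaps.** Let $|r|\le r_0$, and let $\hat r$ be the largest absolute value among

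$$\langle x,x'\rangle,\quad\langle f,x'\rangle,\quad\langle x,f'\rangle,\quad\langle f,f'\rangle .$$

For small $q$ we have $\hat r\le5r_0$. Since $p\ge3$, formula (10) bounds the bracket in (13) by $C_2\hat r^{\,3}$, with $C_2$ independent of $q$ and of $r_0\le1/5$.

Split each of the four overlaps into two parts. The first comes from sites where both coordinates are in the bulk. Its summands are symmetric and uniformly subexponential, so its tail at $t\le1$ is at most $2e^{-c'Nt^2}$.

The second part has symmetric summands of bounded variance and of size at most $C/q$. Bernstein's inequality bounds its tail by $2e^{-c'N\min(t^2,qt)}$. On $\Omega^2$ this part is at most $Cq^{3/4}$, and in that range $qt\ge q^{-1/2}t^3/C^2$. Therefore

$$\nu^{\otimes2N}\bigl(\Omega^2\cap\{\hat r\ge t\}\bigr)\le16\exp\bigl[-c''N\min(t^2,q^{-1/2}t^3)\bigr],$$

with $c''$ independent of $q$. Fix $r_0$ small and then take $q$ small. The right side is then at most $16e^{-2C_2Nt^3}$ for $t\le5r_0$. So (13) is $e^{o(N)}$ on this range.

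**Positive overlaps.** For $r_0\le r\le1-d^2/10$, use the functionals

$$R_1=\frac{\langle x,g\rangle+\langle x',g'\rangle}2,\qquad R_2=\frac{\langle x-x',g-g'\rangle}{\|x-x'\|^2}.$$

Their prescribed values satisfy $R_1=2+o(1)$ and $R_2\ge2-o(1)$. The latter holds because the one-site function $u$ has derivative at least $1+w\chi$.

The functional $R_2$ is an average of second derivatives of $\mathcal H$ along a segment. The terms of degree above $p$ therefore add only $O(\epsilon^2/N)$ to the covariances of $R_1$ and $R_2$, uniformly up to $r=1$. Appendix B now gives

$$2\mathcal I-\mathcal I_2\le\frac{V-1}{V+1}+o(1),\qquad V=V(r). \tag{17}$$

The function $\frac{V-1}{V+1}-\frac12\ln V$ vanishes at $V=1$ and is strictly decreasing. Here $V\ge1+r_0^2$, so (14) is exponentially small for small $q$.

**Negative overlaps.** On $-9/10\le r\le-r_0$, the covariances and prescribed values converge uniformly to those of the pure model with $u=2x$. For even $p$, replace $(x',g')$ by $(-x',-g')$ to obtain (17) again. For odd $p$, use $R_1$ alone. Since $N\operatorname{Var}R_1\le p/(2n)+o(1)$, we get $2\mathcal I-\mathcal I_2\le o(1)$. In both cases (14) is exponentially small.

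The remaining negative overlaps are handled deterministically. Join two good solutions if $\|x+x'\|\le\frac12$. This includes all pairs with $r<-9/10$. If $x$ is joined to $x'$, every neighbour of $x$ lies within distance $1$ of $x'$. Averaging over the neighbours of $x'$ and summing gives

$$\#\{\text{good pairs with }\|x-x'\|\le1\}\ \ge\sum_{(x,x')\text{ joined}}\frac{\deg x}{\deg x'}\ \ge\ \#\{\text{joined pairs}\}.$$

The last step uses $t+1/t\ge2$. The expectation of the left side has already been bounded, apart from the at most $2\mathcal N$ pairs of Lemma 2. Since $\Sigma>0$, this proves (16).

### 7.3 Upper bound and free energies

Keep the same scale $q$. For the pure spherical model, define $q$ by $w=1$.

Consider any admissible minimum with $q_m=qQ\le1/2$. Plefka's criterion and Jensen's inequality give $\zeta''(Q)(1-qQ)^2\le1$. This first shows that $Q$ is bounded, and then that $Q\le1+o(1)$.

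By (F1), it follows that $F/N=-\beta\xi(1)/2+O(T)$. On the other hand,

$$F_{\rm ex}/N\ge-\max_\sigma H/N-T\ln2\ge-C.$$

This proves (a).

In the pure spherical model, a nonzero solution is an eigenvector of its Hessian with eigenvalue $(pq_m-p+2)x_{\rm P}/(1-q_m)^2$, as in [1]. For small $q_m$ and $x_{\rm P}\ge0$ this is not positive. This proves (b).

For the upper bound in (c), equation (1) and (F1) give

$$\sqrt Q\le\|\tau\|\le\|u\|\le CQ^{(p-1)/2}.$$

So $Q$ is bounded away from zero unless $m=0$. Also $N^{-1}\sum_i\ln(1/G_i)=O(q)$; for Ising spins this uses $1/G_i=\cosh^2(\sqrt q\,\tau_i)\le e^{q\tau_i^2}$.

Write $A=A_0+(G^{-1}-1)$. On the event in (F1), the norm of $A_0$ is at most a constant $C\ge4$. Let $\ell$ be the logarithm with its argument clipped to $[\lambda,C]$, where now $\lambda\in(0,1)$ is arbitrary. Since $0\prec A\preceq e^{\ell(A_0)}+G^{-1}-1$,

$$\det A\le e^{\operatorname{Tr}\ell(A_0)}\prod_i\Bigl(1+\frac{G_i^{-1}-1}\lambda\Bigr)\le e^{\operatorname{Tr}\ell(A_0)}\prod_iG_i^{-1/\lambda}.$$

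We estimate the trace as in Lemma 2, using the semicircle law. Let $q\to0$ and then $\lambda\to0$. With $a=Q^{p-2}\le1$, the exponential rate of the determinant is at most

$$\int\ln(1+a-\sqrt a\,t)\,\mu_{\rm sc}(dt)=\frac a2 .$$

The convergence is uniform in $a$ by Dini's theorem.

By (3), the rate of $g=u$ is at least $\|u\|^2/[2(\zeta'(Q)+Q\zeta''(Q))]$. Moreover $\|u\|^2\ge(1+a-o(1))^2Q$. Including the volume of the shell, (F3) bounds the exponential rate of the expected count by the supremum over $a\le1$ of

$$\frac12+\frac12\ln\frac na-\frac{n(1+a)^2}{2pa}+\frac a2 .$$

The derivative of this expression is $(1-a)(n-a)/(2pa^2)\ge0$, and its value at $a=1$ is $\Sigma_p$. Markov's inequality completes the proof. ∎

## 8 Conclusion and Discussion

The selection rule of [1] removes the branch of small self-overlap because, in the pure spherical model, the longitudinal eigenvalue is a fixed multiple of $x_{\rm P}$ at given $q_m$. Theorem 2 shows that this is exceptional. A second interaction order, however weak, breaks the proportionality, and so does a small fraction of strongly magnetized Ising spins. As $T\to0$, either effect stabilizes the branch at a vanishing cost in complexity.

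The minima of Theorem 2 have small $x_{\rm P}$, which might suggest imposing a margin. Theorem 1 excludes this remedy. No thresholds below one on $x_{\rm P}$, on the Hessian gap and on $q_m$, chosen independently of $p$, remove all spurious minima of the Ising model at a given temperature.

The additional constraints contemplated in [1] are thus necessary already on the exponential scale. This does not show that the saddle points selected in [5,7,8] miscount the true states. It shows that the number of admissible minima is a different quantity.

Theorem 1 requires large $p$ and Theorem 2 requires low $T$, and we have not estimated the thresholds. The results concern the classical TAP functional. They do not cover a magnetic field or two-spin interactions, and in particular they say nothing about the Sherrington–Kirkpatrick model.

## Appendix A: The determinant

We recover the $B=0$ expression of [1,4]; see also [13,14]. By Pastur's theorem [23], the spectral law of $G^{-1}+w\chi-\sqrt w\,W$ converges to a law $\mu$. For large $a$, its transform $M(a)=\int(t+a)^{-1}\mu(dt)$ is the unique small solution of

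$$M=\overline{(G^{-1}+w\chi+a-wM)^{-1}} .$$

By Lemma 1 and interlacing, $\mu$ is supported in $[\lambda,C_1]$.

For $z\ge0$, put $\chi(z)=\overline{(G^{-1}+z)^{-1}}$ and $a(z)=z+w(\chi(z)-\chi)$. Then $a(0)=0$ and $a'\ge x_{\rm P}>0$. The equation gives $M(a(z))=\chi(z)$ for large $z$, and analyticity extends this to all $z\ge0$. It follows that

$$\int\ln(t+a(z))\,\mu(dt)=\overline{\ln(G^{-1}+z)}+\frac w2\chi(z)^2 .$$

Indeed, both sides have derivative $\chi(z)(1+w\chi'(z))$, and their difference vanishes at infinity. At $z=0$ we obtain $\int\ell\,d\mu=L$.

## Appendix B: The two-point inequality

The function below is the one in Subag's calculation [11], evaluated at the threshold. We give a direct proof of the bound that is needed.

Take the limiting covariance $\zeta(t)=t^p/(pn)$. For $0<r<1$, put $\theta=r^{p-2}$ and $a=(1-r^n)/(1+r^p)$. By (3), $R_1$ and $R_2-aR_1$ are independent, with

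$$N\operatorname{Var}R_1=\frac{p(1+r^p)}{2n},\qquad N\operatorname{Var}(R_2-aR_1)=\frac{(1+r)^2(V+n\theta)}{2n(1+r^p)} .$$

The rate of $R_1=R_2=2$ is therefore

$$\frac{4n}{p(1+r^p)}+\frac{4nr^{2n}}{(1+r^p)(V+n\theta)}=\frac{4n}p-\frac{4n\,\theta\,(V-1)}{p(1+\theta)(V+n\theta)} .$$

The optimal functional in (4) is $N$ times a combination of $R_1$ and $R_2$ with bounded coefficients. The coefficient of $R_2$ is nonnegative because $a\le1$. The same functional thus bounds $\mathcal I_2$ from below, up to $o(1)$, when $R_1=2+o(1)$, $R_2\ge2-o(1)$ and the covariances are perturbed by $o(1)/N$.

To obtain (17), it remains to check that

$$D(V):=p(1+\theta)(V+n\theta)-4n\theta(V+1)\ge0 .$$

By convexity of $j\mapsto r^{2j}$,

$$V=\sum_{j=0}^{n-1}r^{2j}\le V_*:=\frac{n(1+\theta^2)}2,$$

with equality for $p=3$. Since $n\ge2$,

$$D(V_*)=\frac n2(1-\theta)\bigl[n(1+3\theta^2)+1-4\theta-\theta^2\bigr]\ge\frac n2(1-\theta)(3-4\theta+5\theta^2)\ge0 .$$

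This settles $p=3$. For $p\ge4$ we also have $D(0)=n\theta[p(1+\theta)-4]\ge0$. As $D$ is affine in $V$, the claim follows.
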